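\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title{\bf Maximum Likelihood over the Whole Schoenberg Class of Isotropic Covariance Functions:\\ A Two-Thirds Law up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Covariance families that index both the local and the global behaviour of a random field are usually built by choosing the measure in Schoenberg's scale mixture representation. This paper studies the cost of leaving that measure entirely unspecified. We observe one realization of a centered Gaussian field at $n$ sites of $\R^d$ and maximize the likelihood over all Schoenberg measures, with no sieve, no penalty, and no restriction on variance, range, smoothness or nugget. The loss is the Bhattacharyya distance between the fitted and the true law of the observations. We prove a risk bound for arbitrary sites and show that, on regular grids, it is minimax up to a factor $\log n$. Up to that factor, the minimax risk on a grid over covariance matrices with condition number at most $e^R$, $R\ge1$, is $\log^2 n+\min\{R^{2/3},n^{1/d}\}$. It is exactly of order $\log^2 n$ when $R\le\log^2n$. In particular, on a grid, the loss per observation can be made to vanish uniformly over the whole class if and only if $d\ge2$. For evenly spread sites and long memory spectral densities with a power law at each end, as in the hybrid Cauchy-Mat\'ern model, the same estimator recovers the smoothness when the spacing shrinks, and the memory exponent when the diameter grows faster than $\log^2 n$.
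\end{abstract}

\section{Introduction}

A Gaussian model for spatial data begins with the choice of a covariance function. Its shape near the origin governs the regularity of the field, and its decay governs the memory. Much effort has gone into families that describe both. The Mat\'ern class indexes regularity (Stein, 1999), and the Generalized Cauchy class separates the fractal dimension from the Hurst effect (Gneiting and Schlather, 2004). Ma and Bhadra (2023) combine arbitrary smoothness with a polynomial tail. Alegr\'ia, Ram\'irez and Porcu (2023) start from the fact that all these models are Gaussian scale mixtures (Schoenberg, 1938), and obtain \emph{hybrid} models by gluing two mixing measures, one for each end of the range of scales.

Nothing in the hybrid construction stops at two pieces. As pieces are added one approaches the whole Schoenberg class, which contains every continuous isotropic covariance that is valid in all dimensions. How much of this flexibility can a single realization support?

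Likelihood theory has mostly dealt with parametric families. Bevilacqua and Faouzi (2019) and Ma and Bhadra (2023) treat microergodic parameters of models with polynomial tails. Simas and Wallin (2026) and Castruccio (2026) develop efficient estimation on a fixed domain for spectral densities with power tails, and Qaqish, Banerjee and Li (2026) treat the Gaussian kernel. Fitting the mixing measure itself goes back to Shapiro and Botha (1991); see also Choi, Li and Wang (2013). The works closest to ours are Wang and Ghosh (2023), who prove consistency of a sieve likelihood estimator in the Schoenberg class, and Siriwardana, Song, Bao and Berg (2026), who propose the nonparametric maximum likelihood estimator over mixing measures on a compact interval. For independent data from Gaussian location mixtures, the analogous estimator has a parametric risk up to logarithms (Ghosal and van der Vaart, 2001; Saha and Guntuboyina, 2020), and the exact order is now known for sub-Gaussian mixing laws (Wang and Li, 2026). One might expect the Schoenberg class to be nearly parametric as well.

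We show that the class as a whole is not nearly parametric, and we find its rate. Our loss is the Bhattacharyya distance between two laws of the $n$ observations. On a regular grid, over the covariance matrices of the class whose condition number is at most $e^R$, with $1\le R\le\infty$, the minimax risk lies between constant multiples of
\[
\log^2n+\min\{R^{2/3},\,n^{1/d}\}\qquad\text{and}\qquad \log^2n+\min\{(R\log n)^{2/3},\,n^{1/d}\log n\}.
\]
The cost is thus that of $\log^2n$ parameters for moderately conditioned models. It then grows as the two-thirds power of $R$, and saturates near $n^{1/d}$. The upper bound is attained by plain maximum likelihood, which does not use $R$. It follows from a nonasymptotic inequality for arbitrary sites, so it covers infill, increasing domain and mixed sampling at once. Under power law assumptions and for evenly spread sites, we also show that the fitted model reproduces the local and global exponents that hybrid models were designed to index.

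Several of our tools are classical. We use local entropy and peeling in the manner of Le Cam (1973) and Birg\'e (1983), and moment matching as in Ghosal and van der Vaart (2001). The polynomial behaviour of very flat kernels is familiar in numerical analysis (Barthelm\'e and Usevich, 2021). The main work lies in covering an unbounded cone of nearly singular matrices in the Loewner order, and in a construction that fits order $m$ distinguishable scales into a condition number $\exp(Cm^{3/2})$.

Section 2 fixes the setting. Section 3 contains the risk bound and the minimax lower bounds. Section 4 deals with the recovery of local and global properties, and Section 5 discusses what remains open.

\section{Background}

Let $\{Z(\bs):\bs\in\R^d\}$ be a centered Gaussian field with $\mathrm{cov}[Z(\bs),Z(\bs')]=\varphi(\|\bs-\bs'\|)$. By Schoenberg (1938), a continuous $\varphi$ is valid in every dimension if and only if
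\begin{equation}\label{mix}
\varphi(h)=\int \exp(-uh^2)\,G(\dd u),\qquad h\ge0,
\end{equation}
for a finite positive measure $G$ on $[0,\infty)$. We also allow, but do not require, an atom at $u=\infty$. Its kernel is $1_{\{h=0\}}$, a nugget effect. The part of $G$ on $(0,\infty)$ has spectral density $f_G(\|\omega\|)$, where
\begin{equation}\label{spec}
f_G(w)=\int_{(0,\infty)}(4\pi u)^{-d/2}e^{-w^2/(4u)}\,G(\dd u).
\end{equation}

\begin{example}[Hybrid Cauchy-Mat\'ern]\label{ex}
The mixing density of Alegr\'ia et al.\ (2023) is of order $u^{\nu_1/2-1}$ near zero, of order $u^{-\nu_2-1}$ near infinity, and bounded in between. In the long memory case $0<\nu_1<d$, the substitution $u=w^2t$ in (\ref{spec}) gives
\begin{equation}\label{power}
f_G(w)\asymp w^{\nu_1-d}\quad(0<w\le1),\qquad f_G(w)\asymp w^{-2\nu_2-d}\quad(w\ge1).
\end{equation}
Here $\asymp$ means that the ratio is bounded above and below by positive constants.
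\end{example}

We observe $\bZ=[Z(\bs_1),\dots,Z(\bs_n)]^\top$ at $n\ge3$ distinct sites. The class (\ref{mix}) is invariant under dilations, so we choose the unit of length to make the smallest of the distances $h_{ij}=\|\bs_i-\bs_j\|$, $i\neq j$, equal to one. We place the origin at $\bs_1$ and set
\[
\Delta=\max_{i,j}h_{ij},\qquad L=\log(n\Delta),\qquad A_u=[\exp(-uh_{ij}^2)]_{i,j},\qquad K_G=\int A_u\,G(\dd u).
\]
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. We write $\preceq$ for the Loewner order, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

With $\hat\ba(\omega)=\sum_ja_je^{i\omega^\top\bs_j}$, we have $\ba^\top A_u\ba=\int|\hat\ba(\omega)|^2(4\pi u)^{-d/2}e^{-\|\omega\|^2/(4u)}\dd\omega$. This identity and a bound on row sums give, respectively,
\begin{equation}\label{mono}
A_u\preceq(u'/u)^{d/2}A_{u'}\quad(0<u\le u'<\infty),\qquad \|A_u-I\|\le n^{-9}\quad(u\ge u_1:=10L).
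\end{equation}
The matrices $K_G$ form a closed cone, because the $A_u$, $u\in[0,\infty]$, form a compact set of matrices of trace $n$. Let $\cK$ be the set of its positive definite members. The estimator studied here is any measurable maximizer $\widehat K=K_{\widehat G}$ over $\cK$ of
\[
\ell(K)=-\tfrac12\log\det K-\tfrac12\bZ^\top K^{-1}\bZ .
\]

Let $p_K$ be the density of $N(0,K)$, and let $e^{x_1},\dots,e^{x_n}$ be the eigenvalues of $\Sigma^{-1}K$. The Bhattacharyya distance is
\[
B(K,\Sigma)=-\log\int\sqrt{p_Kp_\Sigma}=\sum_{j=1}^n\rho(x_j),\qquad \rho(x)=\tfrac12\log\cosh(x/2)\asymp\min(x^2,|x|).
\]
On a subspace of codimension at most $B(K,\Sigma)/\rho(x)$, the two models assign the same variance to every linear combination of the data, up to a factor $e^{\pm x}$. We write $\mathrm{KL}(\Sigma,K)=\int p_\Sigma\log(p_\Sigma/p_K)$.

\begin{lem}\label{loss}
Let $K,K',\Sigma$ be positive definite.
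\begin{enumerate}
\item[(a)] $B(K,K')\le4B(K,\Sigma)+4B(K',\Sigma)$.
\item[(b)] If $B(K,\Sigma)\le r$, then $e^{-4r-2}\Sigma\preceq K\preceq e^{4r+2}\Sigma$.
\item[(c)] If $a^{-1}\Sigma\preceq K\preceq a\Sigma$, then $B(K,\Sigma)\asymp \mathrm{KL}(\Sigma,K)\asymp\|\Sigma^{-1/2}(K-\Sigma)\Sigma^{-1/2}\|_F^2$, with constants depending only on $a$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $N_{K,\Sigma}(x)=\#\{j:|x_j|>x\}$. The Courant--Fischer theorem gives $N_{K,K'}(2x)\le N_{K,\Sigma}(x)+N_{K',\Sigma}(x)$. Integrating against $\rho'(x)\dd x$ and using $\rho(2x)\le4\rho(x)$ proves (a). Part (b) follows from $|x|\le4\rho(x)+2$. In (c), all three quantities are comparable to $\sum_jx_j^2$.
\end{proof}

One more feature of the sites will matter. Their \emph{degree} $M$ is the least positive integer such that
\begin{equation}\label{degree}
\lmin(A_u)\ge(u\Delta^2)^M\qquad\text{whenever }0<u\Delta^2\le e^{-L}.
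\end{equation}

\begin{lem}\label{deglem}
We always have $M\le C\Delta$. If $1\le t\le n$ and no ball of radius $\Delta/t$ centered at a site contains more than $k$ sites, where $k\le n$, then $M\le CtkL$. Moreover,
\begin{equation}\label{floor}
\lmin(A_u)\ge e^{-CML}\qquad\text{whenever }u\Delta^2\ge e^{-L}.
\end{equation}
\end{lem}

\begin{proof}
Put $\bz_i=\bs_i/\Delta$ and $v=u\Delta^2\le e^{-L}$. Suppose that for some $m\le e^{CL}$ there are polynomials $P_j$ of degree at most $m$, whose absolute coefficients sum to at most $e^{CmL}$, such that
\[
P_j(\bz_j)=1,\qquad \sum_{i\ne j}|P_j(\bz_i)|\le\tfrac12.
\]
Given a unit vector $\ba$, let $b_i=a_ie^{-v\|\bz_i\|^2}$ and choose $j$ to maximize $|b_j|$. Then $|\sum_ib_iP_j(\bz_i)|\ge1/(2e\sqrt n)$. Hence $|\sum_ib_i\bz_i^\alpha|\ge e^{-CmL}$ for some multi-index with $|\alpha|\le m$, and
\[
\ba^\top A_u\ba=\sum_\alpha\frac{(2v)^{|\alpha|}}{\alpha!}\Big(\sum_ib_i\bz_i^\alpha\Big)^2\ge\frac{v^m}{m!}e^{-CmL}\ge v^{Cm}.
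\]
Thus $M\le Cm$.

For odd $q$, the function $Q(x)=\sin(q\arcsin x)/(qx)$ is an even polynomial of degree $q-1$ whose absolute coefficients sum to at most $3^q$. It satisfies $Q(0)=1$ and $|Q(x)|\le1/(q|x|)$ on $[-1,1]$. Since $\sum_{i\ne j}h_{ij}^{-d-1}\le C$, the choice $P_j(\bz)=Q(\|\bz-\bz_j\|)^{d+1}$ works for some $q\le C\Delta$. For the second assertion, take $et\le q\le et+2$ and
\[
P_j(\bz)=Q(\|\bz-\bz_j\|)^{\lceil4kL\rceil}\prod_{i:\,0<h_{ij}<\Delta/t}\frac{\|\bz-\bz_i\|^2}{\|\bz_j-\bz_i\|^2}.
\]
At every other site this is at most $e^{-4kL}\Delta^{2k}\le n^{-2}$ in modulus. Finally, (\ref{floor}) follows from (\ref{mono}) and from (\ref{degree}) at $v=e^{-L}$.
\end{proof}

\section{Likelihood Inference over the Schoenberg Class}

\subsection{General Risk Bound}

\begin{theorem}\label{upper}
Let the sites be arbitrary, and let $\bZ\sim N(0,\Sigma)$, where $\Sigma$ is any positive definite matrix, with condition number $\kappa$. Put
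\[
H=L^2+\min\{(L\log\kappa)^{2/3},\,ML\}.
\]
For every $t\ge0$, with probability at least $1-e^{-t}$,
\begin{equation}\label{main}
\ell(K)-\ell(\Sigma)\le-\tfrac1{20}B(K,\Sigma)\quad\text{for all }K\in\cK\text{ with }B(K,\Sigma)\ge CH+10t .
\end{equation}
Consequently, $\widehat K$ exists almost surely, and
\begin{equation}\label{oracle}
\E\,B(\widehat K,\Sigma)\le CH+20\inf_{K\in\cK}\mathrm{KL}(\Sigma,K).
\end{equation}
If $\Sigma\in\cK$, then $B(\widehat K,\Sigma)\le CH+10t$ with probability at least $1-e^{-t}$.
\end{theorem}

The proof rests on three lemmas. The first controls the likelihood on a set of mutually comparable matrices that has small linear dimension.

\begin{lem}\label{patch}
Let $\mathcal P$ be a set of positive definite matrices in a linear space $V$ of dimension $m\ge1$. Suppose that $K\preceq aK'$ and $0<r\le B(K,\Sigma)\le5r$ for all $K,K'\in\mathcal P$. Then, with $C_a$ depending only on $a$,
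\[
\mathbb P\Big(\sup_{K\in\mathcal P}\ell(K)-\ell(\Sigma)\ge-r/4\Big)\le\exp(C_am-r/4).
\]
\end{lem}

\begin{proof}
For $K_1\in\mathcal P$, consider the norm on $V$ given by $|X|_{K_1}=\max(\|E\|,\|E\|_F/\sqrt r)$, where $E=K_1^{-1/2}XK_1^{-1/2}$. Changing $K_1$ changes this norm by at most a factor $a$. By Lemma \ref{loss}(a,c), the diameter of $\mathcal P$ is bounded in terms of $a$. So $\mathcal P$ is covered by $e^{C_am}$ sets of the form $\{K:|K-K_1|_{K_1}\le1/10\}$, with $K_1\in\mathcal P$.

Fix one such set. Write $K=K_1^{1/2}(I+E)K_1^{1/2}$ and $\mathbf w=K_1^{-1/2}\bZ$. Since $(I+E)^{-1}\succeq I-E$ and $\log\det(I+E)\ge\mathrm{tr}\,E-\|E\|_F^2$,
\[
\ell(K)-\ell(K_1)\le Q(E)+r/200,\qquad Q(E)=\tfrac12(\mathbf w^\top E\mathbf w-\mathrm{tr}\,E).
\]
The matrix $E$ ranges over a symmetric convex body of dimension $m$, and $Q$ is linear. Hence $\sup Q\le Q^*:=2\max_{E\in\mathcal N}Q(E)$, where $\mathcal N$ is a $\frac12$-net of that body with at most $5^m$ points. Under $N(0,K_1)$,
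\[
\E_{K_1}e^{3Q(E)}=\det(I-3E)^{-1/2}e^{-3\,\mathrm{tr}E/2}\le e^{9\|E\|_F^2/2}\le e^{r/20}.
\]
With $\Lambda=p_{K_1}(\bZ)/p_\Sigma(\bZ)$, the Cauchy--Schwarz inequality gives
\[
\E_\Sigma\big(\Lambda e^{Q^*}\big)^{3/4}\le\big(\E_\Sigma\Lambda^{1/2}\big)^{1/2}\big(\E_{K_1}e^{3Q^*/2}\big)^{1/2}\le5^{m/2}e^{-r/2+r/40}.
\]
By Markov's inequality, the event $\log\Lambda+Q^*\ge-r/4-r/200$ has probability at most $5^{m/2}e^{-r/4}$. A union bound ends the proof.
\end{proof}

To cover $\cK$ by such sets, we cut the mixing measure in two, as in the hybrid construction. For $U\ge L$, put $u_0=\Delta^{-2}e^{-U}$ and write
\[
K_G=K^-+K^+,\qquad K^-=\int_{[0,u_0)}A_u\,G(\dd u),\qquad K^+=\int_{[u_0,\infty]}A_u\,G(\dd u).
\]
We say that a part $K^\pm$ has \emph{complexity at most $m$} on a set of measures if each $G$ in the set can be given one of at most $e^m$ labels with the following property. The label determines a matrix $K^\circ\succeq0$ and a space $V$ of symmetric matrices, of dimension at most $m$, such that, with $K=K_G$,
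\begin{equation}\label{label}
K^\pm\preceq K^\circ+\tfrac14K,\qquad K^\circ\preceq CK,\qquad -\tfrac1{10n}K\preceq K^\pm-X\preceq\tfrac1{10n}K\ \text{ for some }X\in V.
\end{equation}
In the rest of this subsection, $\varepsilon=1/(100n)$.

\begin{lem}\label{local}
Let $L\le U\le R$ and $b\ge4$. On the measures with $K_G\succeq e^{-R}I$ and $G[u_0,\infty]\le e^R$, the part $K^+$ has complexity at most
\[
C\{b(U+\log R)(L+\log R)+R/b\}.
\]
\end{lem}

\begin{proof}
Let $g=G(u_1,\infty]$. By (\ref{mono}), the contribution of $(u_1,\infty]$ is $gI$ up to an error between $\pm\varepsilon K$, and $gI\preceq2K$. We record the integer $k=\lceil\log(g+e^{-R})\rceil$, which takes at most $CR$ values.

For a real function $F$ on $[0,\infty)$, let $T(F)$ be the symmetric matrix with quadratic form $\int|\hat\ba(\omega)|^2F(\|\omega\|^2)\dd\omega$. The map $T$ is linear and monotone, and $\|T(F)\|\le n\int|F(\|\omega\|^2)|\dd\omega$. Let $G'$ be the restriction of $G$ to $[u_0,u_1]$ plus an atom of mass $\varepsilon e^{-R}$ at $u_1$. This atom contributes at most $2\varepsilon K$. We have $K_{G'}=T(F)$ for the entire function
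\[
F(x)=\int(4\pi u)^{-d/2}e^{-x/(4u)}G'(\dd u).
\]
On the real line, $\psi=-\log F$ is concave and $0<\psi'\le1/(4u_0)$.

\emph{A partition.} Put $q=1+1/b$, $x_j=u_0(q^j-1)$ and $l_j=x_{j+1}-x_j$ for $j\in\mathbb Z$. Let $J$ be the first index with $x_J\ge C_1u_1R$. Then $J\le Cb(U+\log R)$. For $C_1$ large,
\[
\|T(F1_{[x_J,\infty)})\|\le2ne^R\,2^{d/2}e^{-x_J/(8u_1)}\le\varepsilon e^{-R}.
\]
The bound on the mass and the added atom give $|\psi|\le CR$ on $[0,x_J]$. Define
\[
y_j=l_j\psi'(x_j),\qquad e_j=l_j\{\psi'(x_{j-4})-\psi'(x_{j+2})\}=q^4y_{j-4}-q^{-2}y_{j+2}\ge0 .
\]
We have $y_j\le C/b$ for $j\le1$, and $y_j\le q\{\psi(x_j)-\psi(x_{j-1})\}$ by concavity. Therefore
\begin{equation}\label{defect}
\sum_{j=0}^{J-1}e_j\le q^4\sum_{j=-4}^1y_j+(q^4-q^{-2})\sum_{j=2}^Jy_j\le CR/b .
\end{equation}

\emph{The label.} For $0\le j<J$, record $\alpha_j=\lfloor\psi(x_j)\rfloor$, $\beta_j=\lfloor y_j\rfloor$ and $\gamma_j=\lceil e_j\rceil+1$. Each takes at most $CR$ values. Since $b\ge4$, we have $[x_j-2l_j,x_j+2l_j]\subset[x_{j-4},x_{j+2}]$. Thus the function
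\[
\chi_j(z)=\psi(x_j+l_jz)-\alpha_j-\beta_jz
\]
satisfies $0\le\chi_j(0)<1$ and $|\chi_j'|\le\gamma_j$ on $[-2,2]$. Record also the integer parts of $\chi_j(i/\gamma_j)$, $1\le i\le\gamma_j$, for which there are at most $3^{\gamma_j}$ possibilities. By (\ref{defect}), the logarithm of the number of labels is at most $C\{J(1+\log R)+R/b\}$.

The label determines a function $F^\circ$ that is within a factor $e^2$ of $F$ on $[0,x_J)$ and vanishes elsewhere. The first two conditions in (\ref{label}) hold with $K^\circ=e^2\{T(F^\circ)+e^kI\}$.

\emph{The linear space.} The entire function $F_j(z)=F(x_j+l_jz)e^{\alpha_j+\beta_jz}$ satisfies $|F_j(z)|\le F_j(\mathrm{Re}\,z)\le e^{2\gamma_j}$ for $|z|\le2$, and $F_j\ge e^{-1-\gamma_j}$ on $[0,1]$. By Cauchy's estimates, its Taylor polynomial of degree $p_j=\lceil C(\gamma_j+L)\rceil$ has relative error at most $\varepsilon$ on $[0,1]$.

Consider the functions that vanish beyond $x_J$ and, on each $[x_j,x_{j+1})$, equal $e^{-\beta_jx/l_j}$ times a polynomial of degree at most $p_j$. Let $V$ be spanned by $I$ and their images under $T$. Its dimension is at most $C(JL+R/b)$. The errors from $(u_1,\infty]$, the added atom, the truncation and the Taylor polynomials total at most $6\varepsilon K$. This gives the third condition.
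\end{proof}

\begin{lem}\label{global}
Let $U,R\ge L$, and let $p\le e^R$ be a positive integer. On the measures with
\begin{equation}\label{mom}
e^{-R}\Sigma\preceq K_G\preceq e^R\Sigma,\qquad n\int_{[0,u_0)}(u\Delta^2)^p\,G(\dd u)\le\varepsilon\lmin(K_G),
\end{equation}
the part $K^-$ has complexity at most $Cp(L+\log R)$.
\end{lem}

\begin{proof}
Write $v=u\Delta^2$ and $D_k=[(-h_{ij}^2/\Delta^2)^k/k!]_{i,j}$. Taylor's formula gives
\[
\Big\|A_u-\sum_{k<p}v^kD_k\Big\|\le nv^p.
\]
So the third condition in (\ref{label}) holds with $V=\mathrm{span}(D_0,\dots,D_{p-1})$. By Carath\'eodory's theorem, there is a measure $\widetilde G$ with at most $p+1$ atoms in $[0,u_0]$ whose moments of orders $0,\dots,p$ are those of $G$ on $[0,u_0)$. Then $\|K^--K_{\widetilde G}\|\le2\varepsilon\lmin(K)$, and each atom satisfies $wA_u\preceq2K\preceq2e^R\Sigma$, where $w$ is its mass. It remains to round the atoms. The difficulty is that $\log v$ ranges over a half line.

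\emph{Nearby scales are comparable.} Let $p'=M+7$ and $P(v)=\sum_{k<p'}v^kD_k$. By (\ref{degree}), $\frac12A_u\preceq P(v)\preceq\frac32A_u$ for $0\le v\le e^{-L}$. For such $v$, (\ref{mono}) shows that the polynomial $\ba^\top P(\cdot)\ba$ is bounded in modulus on $[v/2,v]$ by $C\ba^\top P(v)\ba$. By Chebyshev's inequality, a polynomial of degree at most $p'$ that is bounded by one on $[-1,1]$ is bounded by $\exp(p'\sqrt{2x})$ at $1+x$, for $x>0$ (Borwein and Erd\'elyi, 1995). It follows that
\begin{equation}\label{speed}
P(v')\preceq CP(v)\qquad\text{if }0<v,v'\le e^{-L}\text{ and }|\log(v'/v)|\le1/p'^2 .
\end{equation}

\emph{Few scales matter.} Write $\|X\|_\Sigma=\|\Sigma^{-1/2}X\Sigma^{-1/2}\|$ and $b_k=\|D_k\|_\Sigma>0$. Call a value of $\log v$ \emph{critical} if it equals $-L$, or if $b_kv^k=b_lv^l$ for some $k<l<p'$. There are at most $p'^2$ critical values. Let $W=C_2R$ with $C_2$ large, and recall that $p'\le Ce^L$ by Lemma \ref{deglem}.

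Consider a maximal interval of values $\log v\le-L$ at distance at least $W$ from every critical value. On it, one fixed term $b_kv^k$ exceeds each of the others by a factor $e^W$. We attach $v=0$ to the unbounded interval, on which $k=0$. An atom in such an interval has $wb_kv^k\le2\|wP(v)\|_\Sigma\le6e^R$. Move it to the right end of the interval, keeping $wv^k$ fixed. This changes $wP(v)$ by at most $12p'e^{R-W}$ in the norm $\|\cdot\|_\Sigma$.

Every atom is now within $W$ of a critical value. Round $\log v$ down to a multiple of $1/p'^2$. Discard the atom if $\|wP(v)\|_\Sigma\le e^{-W/2}$. Otherwise round $w$ so that this norm, which is at most $Ce^R$, is an integer power of $e$. There are at most $Cp'^4W^2$ outcomes for each atom, and the label is the list of outcomes.

By (\ref{speed}), rounding changes each term by a bounded factor in the Loewner order. Moving and discarding cause a total error between $\pm C(p+1)(p'e^{R-W}+e^{-W/2})e^RK$, which is an arbitrarily small multiple of $K$ for $C_2$ large. So a constant multiple of the sum of the rounded terms serves as $K^\circ$.
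\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Since $\cK$ is a cone, we may assume $\lmin(\Sigma)=1$. Let $r=yH$ with $y\ge1$, and consider the matrices $K=K_G\in\cK$ with $r\le B(K,\Sigma)\le2r$. By Lemma \ref{loss}(b),
\[
e^{-10r}\Sigma\preceq K\preceq e^{10r}\Sigma.
\]
We claim that, for a suitable $U$, both parts have complexity at most $m=Cy^{3/4}\log(ey)H$. Note that $L^2\le H\le e^{CL}$. In both cases below, this gives $L+\log R\le CL\log(ey)$.

Suppose first that $H=L^2+(L\log\kappa)^{2/3}$. Take
\[
R=11yH^{3/2}/L,\qquad U=\sqrt{yH},\qquad b=4y^{1/4}\sqrt H/L,\qquad p=\lceil9R/U\rceil .
\]
Then $R\ge10r+\log\kappa$, so $K\succeq e^{-R}I$ and $G[0,\infty]=K_{11}\le e^R$. Condition (\ref{mom}) holds because $ne^{R-pU}\le\varepsilon e^{-R}$. Lemmas \ref{local} and \ref{global} give the claim.

Suppose instead that $H=L^2+ML$. Take
\[
R=C_3yH,\qquad U=L,\qquad b=4\sqrt y,\qquad p=M+7 .
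\]
By (\ref{floor}), $G[u_0,\infty]\le e^{CML}\lmin(K)\le e^R$ for $C_3$ large. By (\ref{degree}), $\lmin(K)\ge\int_{[0,u_0)}(u\Delta^2)^MG(\dd u)$, which implies (\ref{mom}) because $ne^{-7L}\le\varepsilon$. The two lemmas bound the complexities by $C\sqrt y\log^2(ey)H$, and the claim follows again.

Now add the relations (\ref{label}) for the two parts, and put $K'=(X^-+X^+)/(1-\frac1{5n})$. Then $K\preceq K'\preceq(1+1/n)K$. Since $|\rho'|\le1/4$, this implies
\[
\ell(K')\ge\ell(K)-\tfrac12,\qquad|B(K',\Sigma)-B(K,\Sigma)|\le\tfrac14 .
\]
The matrices $K'$ with a given pair of labels lie in a space of dimension at most $2m$. They are all within a constant factor of the sum of the two matrices $K^\circ$. Lemma \ref{patch} therefore applies to them, with $r/2$ in place of $r$.

If $\ell(K)-\ell(\Sigma)>-B(K,\Sigma)/20$ and $r\ge20$, then $\ell(K')-\ell(\Sigma)\ge-r/8$. The probability that this happens for some $K$ with $r\le B(K,\Sigma)\le2r$ is thus at most $\exp(Cm-r/8)$. This is at most $e^{-r/10}$ once $y$ exceeds a constant. Summing over $r=2^j(CH+10t)$, $j\ge0$, proves (\ref{main}).

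Let $t^*$ be the infimum of the $t\ge0$ for which (\ref{main}) holds, so that $\E t^*\le1$. Almost surely, $\ell(K)\to-\infty$ as $B(K,\Sigma)\to\infty$ in $\cK$. The sets $\{K\in\cK:B(K,\Sigma)\le r\}$ are compact, so a maximizer exists. For any fixed $K\in\cK$, the inequality $\ell(\widehat K)\ge\ell(K)$ gives
\[
B(\widehat K,\Sigma)\le CH+10t^*+20\{\ell(\Sigma)-\ell(K)\}_+ .
\]
Since $\E\{\ell(K)-\ell(\Sigma)\}_+\le\E e^{\ell(K)-\ell(\Sigma)}=1$, we obtain (\ref{oracle}). Taking $K=\Sigma$ gives the last assertion.
\end{proof}

\begin{remark}
Let $\Sigma\in\cK$. In items 1--3 the sites are \emph{evenly spread}, which means that $\Delta\le C_0n^{1/d}$ for a fixed $C_0$.
\begin{enumerate}
\item The risk is $O(n^{1/d}\log n)$ uniformly over the whole class.
\item Fix a nonconstant covariance in the class, and suppose that the diameter of the sites, in the original units, stays bounded below. Then (\ref{floor}) gives $\log\kappa=O(n^{1/d}\log n)$. The risk is therefore $O(n^{2/(3d)}\log^{4/3}n)=o(n)$, even when $d=1$.
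\item If $\log\kappa=O(\log^2n)$, the risk is $O(\log^2n)$. This covers every model with a fixed positive nugget, and the models of Section 4.
\item For independent sites with a bounded density on a bounded set, Lemma \ref{deglem} applies with $t=n^{1/d}$ and $k,L=O(\log n)$, with probability tending to one. Given such sites, the risk is $O(n^{1/d}\log^3n)$ uniformly over the class.
\item Inequality (\ref{main}) covers every $K\in\cK$ with $\ell(K)\ge\ell(\Sigma)$. The same bounds therefore hold for maximum likelihood in any subfamily that contains $\Sigma$, such as hybrid mixtures of Gaussian kernels with any number of pieces. The parameters need not be identifiable.
\end{enumerate}
\end{remark}

\subsection{Minimax Lower Bounds}

We now show that the exponents $2/3$ and $1/d$, and the term $\log^2n$, cannot be improved by any estimator.

\begin{theorem}\label{lower}
Let the sites be $\{1,\dots,N\}^d$, up to translation and dilation, with $n=N^d$ and $N\ge N_0(d)$. For $1\le R\le\infty$, let $\cK_R$ consist of the matrices in $\cK$ with condition number at most $e^R$. Then
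\[
\inf_{\widetilde K}\sup_{\Sigma\in\cK_R}\E_\Sigma B(\widetilde K,\Sigma)\ge c\big[\log^2n+\min\{R^{2/3},n^{1/d}\}\big],
\]
where the infimum is over all estimators with positive definite values, while
\[
\sup_{\Sigma\in\cK_R}\E_\Sigma B(\widehat K,\Sigma)\le C\big[\log^2n+\min\{(R\log n)^{2/3},n^{1/d}\log n\}\big].
\]
In particular, the minimax risk over $\cK$, divided by $n$, tends to zero if and only if $d\ge2$.
\end{theorem}

We use the following form of Fano's method.

\begin{lem}\label{fano}
Let $\Sigma_0$ be positive definite, and let $E_1,\dots,E_m\succeq0$ satisfy $\sum_jE_j\preceq\Sigma_0$. Suppose that
\[
|\theta|_*:=\Big\|\Sigma_0^{-1/2}\Big(\sum_j\theta_jE_j\Big)\Sigma_0^{-1/2}\Big\|_F\ge\|\theta\|/6,\qquad\theta\in\R^m .
\]
Then the minimax risk over the matrices $\Sigma_\theta=\Sigma_0+\sum_j\theta_jE_j$, $\theta\in[0,1]^m$, is at least $cm$.
\end{lem}

\begin{proof}
Let $\mathcal Q=[-\frac12,\frac12]^m$ and $\mathcal B=\{\theta:|\theta|_*\le\eta\sqrt m\}$, with $\eta\le1/6$. The set $\mathcal Q+\mathcal B$ lies in a Euclidean ball of radius $2\sqrt m$, whose volume is at most $9^m$. By the Brunn--Minkowski inequality and symmetry, $\mathrm{vol}\{(x+\mathcal Q)\cap\mathcal B\}$ is largest at $x=0$. Integrating over $x$ gives $\mathrm{vol}(\mathcal B)\le9^m\mathrm{vol}(\mathcal Q\cap\mathcal B)$. So $\mathcal Q\cap\mathcal B$ contains $10^m$ points at mutual $|\cdot|_*$-distance at least $\eta\sqrt m/90$. Translate them into $[0,1]^m$.

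Since $\Sigma_0\preceq\Sigma_\theta\preceq2\Sigma_0$, Lemma \ref{loss}(c) applies. For a small fixed $\eta$, the corresponding laws have mutual divergences at most $m/2$ and mutual Bhattacharyya distances at least $cm$. By Fano's inequality (Tsybakov, 2009), any test among them has average error at least $1-(m/2+\log2)/(m\log10)>0.4$. Lemma \ref{loss}(a) turns this into the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
The upper bound follows from Theorem \ref{upper} and Lemma \ref{deglem}. The lower bound uses two constructions.

\emph{Step 1: the term $\log^2n$.} Let $\gamma=1/100$, $m=\lfloor\gamma^2\log^2N\rfloor$, $\tau=1/(\gamma\log N)$ and $t_j=N^{-1/2}e^{-j\tau}$ for $1\le j\le m$. Put $\Sigma_0=I$ and $E_j=N^{-d/3}A_{t_j}$. Since $t_j\ge N^{-1/2-\gamma}$ and $\|A_{t_j}\|\le Ct_j^{-d/2}$, we have $\sum_jE_j\preceq I$ for large $N$. Hence $\Sigma_\theta\in\cK_1$.

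Let $\max_i|\theta_i|=|\theta_j|=1$ and $g(h)=\sum_i\theta_ie^{-t_ih^2}$. Cauchy's determinant formula gives the distance in $L^2(0,\infty)$ from one exponential to the span of the others (Borwein and Erd\'elyi, 1995), and so
\[
\int_0^\infty g(\sqrt x)^2\dd x\ge\frac1{2t_j}\prod_{i\ne j}\Big(\frac{t_i-t_j}{t_i+t_j}\Big)^2\ge\frac1{2t_j}\prod_{k\ge1}\tanh^4(k\tau/2)\ge\tfrac12N^{1/2-\pi^2\gamma}.
\]
The last inequality uses $-\int_0^\infty\log\tanh(y/2)\dd y=\pi^2/4$. The range $x>N^{1/2+2\gamma}$ contributes $o(1)$ to the integral. Hence $|g(h)|\ge N^{-6\gamma}$ for some $h\le N^{1/4+\gamma}$. Since $|g'|\le mN^{-1/4}$, there is an integer $0\le h\le N/2$ with $|g(h)|\ge N^{-7\gamma}$. This distance occurs in at least $n/2$ entries of the matrix. Thus
\[
|\theta|_*^2\ge\tfrac12N^{d/3-14\gamma}\ge m\ge\|\theta\|^2,
\]
and Lemma \ref{fano} gives the bound $c\log^2n$.

\emph{Step 2: interpolation at geometric nodes.} We next fit order $m$ distinguishable scales into a condition number $ne^{Cm^{3/2}}$, for any large $m\le cN$. Put
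\[
\tau=m^{-1/2},\qquad x_j=e^{-2\sqrt m+j\tau}\quad(1\le j\le m),\qquad W_j=\Big\{x_j\prod_{l\ne j}(x_j-x_l)^2\Big\}^{-1}.
\]
Let $P_j$ be the Lagrange polynomials of these nodes. From now on, $i$ and $j$ range over $\mathcal I=[m/3,2m/3]\cap\mathbb Z$. Define
\[
\Phi_{ij}(y)=e^{-2(i-1)y}\,\frac{W_i}{W_j}\,P_j(x_ie^y)^2,\qquad\Theta(y)=\min(y^2,|y|).
\]
We claim that, for an absolute constant $C_4$,
\begin{equation}\label{lagr}
|\Phi_{ij}(y)-\delta_{ij}|^2\le\frac{e^{C_4m\Theta(y)}-1}{(1+|i-j|)^4},\qquad y\in\R .
\end{equation}
With $c_r=1/(e^{r\tau}-1)$, the product formula for $P_i$ gives $\Phi_{ii}=S_i^2$, where
\[
S_i(y)=\prod_{r=1}^{i-1}\{1+(1-e^{-y})c_r\}\prod_{r=1}^{m-i}\{1-(e^y-1)c_r\}.
\]
For $j\ne i$, let $S_{ij}$ be this product without the factor that comes from the node $x_j$. The same formula gives
\[
\Phi_{ij}(y)=S_{ij}(y)^2\,\frac{(e^{\pm y}-1)^2}{4\sinh^2\{(i-j)\tau/2\}}\le S_{ij}(y)^2\,\frac{m(e^{|y|}-1)^2}{(i-j)^2},
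\]
where the sign is that of $j-i$.

Let $|y|\le1$. Two factors with the same $r$ multiply to
\[
1-\frac{\sinh^2(y/2)}{\sinh^2(r\tau/2)}=1+O(my^2/r^2).
\]
The unpaired factors of $S_i$ have $r\ge m/3$, and their $c_r$ have a bounded sum. In $S_{ij}$ there is at most one further unpaired factor, of modulus at most $1+C\sqrt m|y|$. Therefore $|S_i-1|\le e^{Cmy^2+C|y|}-1$ and $|S_{ij}|\le Ce^{Cmy^2}$. For $|y|>1$, both $|S_i|$ and $|S_{ij}|$ are at most
\[
e^{m|y|}\prod_{r\ge1}(1+c_r)^2\le e^{m|y|+C/\tau}\le e^{Cm|y|}.
\]
Since $m(e^{|y|}-1)^2\le e^{Cm\Theta(y)}-1$ for all $y$, these bounds imply (\ref{lagr}).

\emph{Step 3: contrasts and scales.} Let $k=Dm$, where $D$ is a large integer to be fixed, and write $x=2-2\cos\omega$ for $\omega\in\R$. The function $x^kP_j(x)^2/W_j$ is an even trigonometric polynomial of degree less than $k+2m$. Place its coefficients on consecutive sites of one grid line, with the same center for every $j$, to obtain a vector $\ba_j\in\R^n$. This is possible if $2(k+2m)\le N$.

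Put $k_i=2k+4(i-1)$ and $t_i=x_i/(4k_i+2)$. Let $\E_i$ denote expectation for $\omega\sim N(0,2t_i)$, so that $\E_i\cos(\omega h)=e^{-t_ih^2}$. Define
\[
E_i=w_iA_{t_i},\qquad w_i=\frac{W_i^2x_i^{4(i-1)}}{\E_i\omega^{2k_i}},\qquad\int F\,\dd\mu_i=\frac{\E_i[x^{k_i}F(\log(x/x_i))]}{\E_i\omega^{2k_i}} .
\]
These choices give
\begin{equation}\label{gram}
\ba_j^\top E_i\,\ba_l=\int\Phi_{ij}\Phi_{il}\,\dd\mu_i,\qquad i,j,l\in\mathcal I .
\end{equation}

Let $\widetilde\E$ denote expectation under the law of $\omega$ tilted by $\omega^{2k_i}$. Put $Y=\log(\omega^2/x_i)$ and $\zeta=\log(\omega^2/x)\ge0$. Then $\int F\dd\mu_i=\widetilde\E[F(Y-\zeta)e^{-k_i\zeta}]$. The variable $e^Y$ has a gamma law with mean one and shape $\alpha=k_i+1/2\ge2Dm$. So the density of $Y$ is at most
\[
\sqrt\alpha\,\exp\{-\alpha(e^y-1-y)\}\le\sqrt\alpha\,e^{-\alpha\Theta(y)/3}.
\]
As $\Theta$ is $2$-Lipschitz, for $D\ge3C_4$ we get
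\[
\int e^{C_4m\Theta}\dd\mu_i\le\widetilde\E\,e^{C_4m\Theta(Y)}\le1+C/D.
\]
Since $\zeta\le\omega^2$ when $|\omega|\le1$, we also have $0\le1-\mu_i(\R)\le k_i\widetilde\E\omega^2=k_ix_i\le k_ie^{-\sqrt m}$. Given $\eta>0$, fix $D$ large and then let $m$ be large. By (\ref{lagr}),
\begin{equation}\label{near}
\|\Phi_{ij}-\delta_{ij}\|_{L^2(\mu_i)}\le\frac{\eta}{(1+|i-j|)^2},\qquad1-\eta\le\mu_i(\R)\le1 .
\end{equation}

\emph{Step 4: conclusion.} Let $\mathbf A$ have columns $\ba_j$, $j\in\mathcal I$, and set
\[
\Sigma_0=\sum_{i\in\mathcal I}E_i+\|\mathbf A\|_F^{-2}I.
\]
The first bound in (\ref{near}) is summable in $i-j$. For a small fixed $\eta$, (\ref{gram}) and Young's convolution inequality therefore show that $\mathbf A^\top\Sigma_0\mathbf A\preceq3I$, and that the matrix $\Gamma=[\ba_j^\top E_i\ba_j]_{j,i}$ satisfies $\|\Gamma-I\|\le1/2$. Keeping only diagonal entries in the second inequality below, we obtain
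\[
|\theta|_*\ge\tfrac13\Big\|\mathbf A^\top\Big(\sum_i\theta_iE_i\Big)\mathbf A\Big\|_F\ge\tfrac13\|\Gamma\theta\|\ge\|\theta\|/6 .
\]
Lemma \ref{fano} gives the lower bound $cm$.

The nodes lie in $[e^{-2\sqrt m},1]$ and are at least $\tau e^{-2\sqrt m}$ apart. Hence $1\le W_j\le e^{Cm^{3/2}}$ and $|P_j|\le e^{Cm^{3/2}}$ on $[0,4]$. Parseval's identity gives $\|\ba_j\|\le e^{Cm^{3/2}}$, and $\E_i\omega^{2k_i}\ge(2t_i)^{k_i}$ gives $w_i\le e^{Cm^{3/2}}$. So every $\Sigma_\theta$ has condition number at most $ne^{Cm^{3/2}}$.

If $\min\{R^{2/3},N\}\le\log^2n$, Step 1 suffices. Otherwise $R\ge\log^3n$, and we take $m=\lfloor c_1\min\{R^{2/3},N\}\rfloor$. For $c_1$ small and $N$ large, $m$ is large, the contrasts fit on the grid, and $\Sigma_\theta\in\cK_R$.
\end{proof}

\section{Recovering Local and Global Properties}

The hybrid Cauchy-Mat\'ern model assigns one parameter to smoothness and one to memory. The next result shows that the unrestricted estimator finds both, although it has no such parameters. We return to the original unit of length. Let $\delta_n$ be the smallest distance between sites and $D_n$ the largest.

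\begin{theorem}\label{recover}
Let the true measure $G_0$ be fixed, carried by $(0,\infty)$, and such that (\ref{power}) holds with $0<\nu_1<d$ and $\nu_2>0$. Suppose that $\delta_n\le1\le D_n$ and $D_n/\delta_n\le C_0n^{1/d}$. There are constants $c,C$, depending on $d$, $C_0$ and $G_0$, such that for large $n$, with probability at least $1-1/n$, every maximizing measure $\widehat G$ satisfies $B(K_{\widehat G},K_{G_0})\le C\log^2n$ and
\[
c\,f_{G_0}(w)\le f_{\widehat G}(w)\le Cf_{G_0}(w)\qquad\text{for all }\quad\frac{C\log^2n}{D_n}\le w\le\frac c{\delta_n}.
\]
Hence, for $w_n$ in this band, $\log f_{\widehat G}(w_n)/\log w_n$ converges in probability to $\nu_1-d$ if $w_n\to0$, and to $-2\nu_2-d$ if $w_n\to\infty$.
\end{theorem}

A sequence of the first kind exists when $D_n/\log^2n\to\infty$, and one of the second kind exists when $\delta_n\to0$.

\begin{proof}
Rescale so that the smallest distance is one. Let $G_0$ and $f_0$ now denote the rescaled true measure and spectral density, and let $\Sigma=K_{G_0}$. By (\ref{power}),
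\begin{equation}\label{doubling}
c(w'/w)^{d-\nu_1}\le f_0(w)/f_0(w')\le C(w'/w)^{d+2\nu_2},\qquad 0<w\le w'.
\end{equation}
Moreover, $f_0(1)\asymp\delta_n^{2\nu_2}\ge n^{-C}$ and $G_0[1,\infty]\le C\int_{\|\omega\|\ge1}f_0(\|\omega\|)\dd\omega\le Cf_0(1)$. For any $G$, define
\[
\Psi_G(w)=\int_{(0,\infty]}\min(u,1)^{-d/2}e^{-w^2/(4u)}G(\dd u).
\]
Then
\begin{equation}\label{prof}
0\le\Psi_G-(4\pi)^{d/2}f_G\le G[1,\infty],
\end{equation}
and so $\Psi_{G_0}\asymp f_0$ on $(0,1]$. We first prove two facts, for every $G$ and $1/\Delta\le w\le1$.
\begin{enumerate}
\item[(i)] At least $c(w\Delta)^d$ eigenvalues of $K_G$ are at least $c\Psi_G(w)$.
\item[(ii)] At most $C(w\Delta)^d$ eigenvalues of $K_G$ exceed $C\Psi_G(w)+ne^{-w\Delta}G[0,\infty]$.
\end{enumerate}

For (i), fix a smooth, even, nonzero function $0\le\chi\le1$ supported in the unit ball. Its Fourier transform $\hat\chi$ decays rapidly and is at least $c$ on the unit ball. We have
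\begin{equation}\label{cut}
\int_{\|\omega\|\le w}|\hat\ba(\omega)|^2\dd\omega\ge w^d\sum_{i,j}a_ia_j\hat\chi\{w(\bs_i-\bs_j)\}.
\end{equation}
Partition $\R^d$ into cubes of diameter $1/w$. At most $C(w\Delta)^d$ cubes contain a site, and each contains at most $Cw^{-d}$ sites. Since $n\ge c\Delta^d$, at least $c(w\Delta)^d$ cubes contain at least $cw^{-d}$ sites. Keep a fixed fraction of these, lying in one coset of a sufficiently sparse sublattice.

In the basis of their normalized indicator vectors, the form on the right of (\ref{cut}) has diagonal entries at least $c$, and off-diagonal absolute row sums at most half as large. So the left side of (\ref{cut}) is at least $c\|\ba\|^2$ on their span. There is a constant $u_*$ such that $A_u\succeq I/2$ for $u\ge u_*$, by diagonal dominance. For $u<u_*$, we bound the spectral density of $A_u$ on $\|\omega\|\le w$ from below by its value at $w$. Integrating over $u$ proves (i).

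For (ii), split the spectrum at $\|\omega\|=\sqrt2w$, counting an atom of $G$ at zero as low frequency and the nugget as high frequency. The high frequencies of $A_u$ contribute at most $2^{d/2}e^{-w^2/(4u)}A_{2u}$, and $\|A_{2u}\|\le C\min(u,1)^{-d/2}$ by row sums. If $\ba$ annihilates the polynomials of degree less than $p=\lceil11w\Delta\rceil$, then at low frequencies
\[
|\hat\ba(\omega)|\le\sqrt n\,\|\ba\|\,(\sqrt2w\Delta)^p/p!\le\sqrt n\,\|\ba\|e^{-p}.
\]
These vectors form a subspace of codimension at most $p^d$, which proves (ii).

Next, take $w$ in (\ref{cut}) to be a large constant. Diagonal dominance and (\ref{doubling}) give $\lmin(\Sigma)\ge cf_0(1)$. Since $\|\Sigma\|\le Cn$, we have $\log\kappa\le C\log n$. Theorem \ref{upper} now gives $B(\widehat K,\Sigma)\le C\log^2n$ for every maximizer, with probability at least $1-1/n$. On this event, $\widehat G[0,\infty]\le e^{C\log^2n}$ by Lemma \ref{loss}(b). Also, the quadratic forms of $\widehat K$ and $\Sigma$ agree within a factor two on a subspace of codimension at most $C\log^2n$.

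Let $w_*=C_5\log^2n/\Delta$, with $C_5\ge1$ so large that the last term in (ii) is at most $f_0(1)/n$ for both measures when $w\ge w_*$. Choose a constant $\beta>1$ such that, for these $w$, the count in (i) at $\beta w$ exceeds the count in (ii) at $w$ by more than the above codimension. The Courant--Fischer theorem then gives, for $w_*\le w\le1/\beta$,
\[
\Psi_{\widehat G}(\beta w)\le C\{\Psi_{G_0}(w)+f_0(1)/n\},\qquad\Psi_{G_0}(\beta w)\le C\{\Psi_{\widehat G}(w)+f_0(1)/n\}.
\]
With (\ref{doubling}), this shows that $\Psi_{\widehat G}\asymp f_0$ on $[\beta w_*,1/\beta]$, and that $\widehat G[1,\infty]\le C\Psi_{\widehat G}(1)\le Cf_0(1)$. By (\ref{prof}),
\[
cf_0(w)-Cf_0(1)\le f_{\widehat G}(w)\le Cf_0(w)
\]
on this interval. The first inequality in (\ref{doubling}) allows us to absorb $Cf_0(1)$ when $w$ is below a small constant. Returning to the original units gives the stated band, and the limits follow from (\ref{power}).
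\end{proof}

\section{Conclusions and Perspectives}

We have determined, on regular grids and up to a factor $\log n$, the minimax cost of an unknown Schoenberg measure at every level of conditioning $R\ge1$. One estimator, with no tuning parameter, attains it throughout. For hybrid Cauchy-Mat\'ern fields with long memory observed as in Theorem \ref{recover}, giving up the parametric form leaves a loss of order at most $\log^2n$, and both exponents remain recoverable in the appropriate regimes. The polynomial rates come from extremely ill-conditioned models.

Our results concern a centered field, a global maximizer of a nonconcave likelihood, and the law of the observed vector. They do not address computation or prediction at new sites. We close with two further questions.

\subsection*{The Remaining Logarithm}

The two bounds of Theorem \ref{lower} match up to constants for $R\le\log^2n$. Beyond that range they differ by at most a factor of order $\log n$. We do not know whether the minimax risk over the whole class is exactly of order $n^{1/d}$, or whether maximum likelihood loses a logarithm there.

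\subsection*{Hole Effects and Multivariate Fields}

Lemma \ref{local} uses the positivity of the mixing measure, through the convexity of $\log F$. For the Hole-Effect-Mat\'ern model of Alegr\'ia et al.\ (2023), only the misspecified form of (\ref{oracle}) applies. Finding the rates for signed or matrix-valued mixing measures will need a replacement for that convexity.

\section*{References}
{\small

Alegr\'ia, A., Ram\'irez, F., and Porcu, E. (2023). Hybrid parametric classes of isotropic covariance functions for spatial random fields. arXiv:2301.05602.

Barthelm\'e, S. and Usevich, K. (2021). Spectral properties of kernel matrices in the flat limit. \emph{SIAM Journal on Matrix Analysis and Applications}, 42:17--57.

Bevilacqua, M. and Faouzi, T. (2019). Estimation and prediction of Gaussian processes using generalized Cauchy covariance model under fixed domain asymptotics. \emph{Electronic Journal of Statistics}, 13:3025--3048.

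Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 65:181--237.

Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.

Castruccio, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

Choi, I., Li, B., and Wang, X. (2013). Nonparametric estimation of spatial and space-time covariance function. \emph{Journal of Agricultural, Biological, and Environmental Statistics}, 18:611--630.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Annals of Statistics}, 29:1233--1263.

Gneiting, T. and Schlather, M. (2004). Stochastic models that separate fractal dimension and the Hurst effect. \emph{SIAM Review}, 46:269--282.

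Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics}, 1:38--53.

Ma, P. and Bhadra, A. (2023). Beyond Mat\'ern: on a class of interpretable confluent hypergeometric covariance functions. \emph{Journal of the American Statistical Association}, 118:2045--2058.

Qaqish, A., Banerjee, S., and Li, D. (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.

Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. \emph{Annals of Statistics}, 48:738--762.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. \emph{Annals of Mathematics}, 39:811--841.

Shapiro, A. and Botha, J. D. (1991). Variogram fitting with a general class of conditionally nonnegative definite functions. \emph{Computational Statistics \& Data Analysis}, 11:87--96.

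Simas, A. B. and Wallin, J. (2026). Local asymptotic normality for spectral-tail likelihoods under fixed-domain sampling. arXiv:2610.09105.

Siriwardana, M., Song, H., Bao, L., and Berg, S. (2026). Mixture-based nonparametric estimation of spatial covariance functions with applications to HIV key population size estimation across Sub-Saharan Africa. arXiv:2609.10646.

Stein, M. L. (1999). \emph{Interpolation of Spatial Data: Some Theory for Kriging}. Springer.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Wang, X. and Li, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

Wang, Y. and Ghosh, S. K. (2023). Nonparametric estimation of isotropic covariance function. \emph{Journal of Nonparametric Statistics}, 35:198--237. arXiv:2604.22320.

}

\end{document}
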